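\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,centering,scale=0.75]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[prop]{Remark}

\title{Limits of estimation in multivariate stable-like and\\ $t$-like models for Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stable-like and $t$-like models of Marinelli, d'Addona and Rachev, each coordinate of a Gaussian vector is multiplied by its own independent heavy-tailed variable. In fixed dimension, with scales and tail indices in compact ranges, we determine up to constants the Hellinger distance between any two laws of such a model, singular correlation matrices included. With $n$ independent observations, the smallest eigenvalue detectable beyond rank $k$ turns out to have order $n^{-2/k}$ for $k\le3$, $(n\log n)^{-1/2}$ for $k=4$, and $n^{-1/2}$ for $k\ge5$. The optimal worst-case coverage error of Value-at-Risk has order $n^{-1/2}$, and one estimator attains it for all portfolios at once. We give a portfolio on two highly correlated assets for which the moment estimators miss this rate by a power of $n$.
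\end{abstract}

\section{Introduction}
This paper asks how accurately the dependence between heavy-tailed risk factors can be learned from data. We work with two models studied by Marinelli, d'Addona and Rachev \cite{MDR} for the estimation of Value-at-Risk (VaR). In both, the risk factors are $X_i=S_iG_i$, where $G$ is Gaussian with correlation matrix $Q$ and the $S_i$ are independent positive mixing variables. The marginals are stable or Student, each with its own tail index.

We first review what is known. In \cite{MDR} the entries of $Q$ are estimated one at a time by moments or fractional moments, and asymptotic normality is proved for a fixed correlation in $]-1,1[$ and known marginals. This leaves open what happens when $Q$ is singular or nearly so, that is, when a few Gaussian variables drive all the assets. The $t$-like law with equal indices is the ``alternative $t$'' distribution of Finegold and Drton \cite{FD}, who fit it by approximate EM algorithms because its likelihood is not explicit. For Gaussian laws, Devroye, Mehrabian and Reddad \cite{DMR} determine the total variation distance up to constants. The situation there is very different: laws of different rank are mutually singular, whereas our $X$ has a density whatever the rank of $Q$. Dirksen, Maly and Rauhut \cite{DMRa} bound the operator-norm error of the classical estimator based on signs, and observe that it becomes very accurate when the correlations approach one. We know of no earlier description of the optimal rates near singular matrices in the models of \cite{MDR}.

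We obtain four results. In all of them the dimension is fixed, and the scales and tail indices may be unknown but lie in compact intervals. In \S\ref{sec:model} we show that the Hellinger distance is equivalent to an explicit expression, uniformly over all pairs of correlation matrices (Proposition \ref{prop:main}). The part that involves $Q$ is the same for both models and for all tail indices. In \S\ref{sec:law} we deduce that the law of $X$ can be estimated from $n$ independent observations with squared Hellinger risk $O(1/n)$, uniformly in $Q$. In \S\ref{sec:rank} we find how large the $(k+1)$-th eigenvalue of $Q$ must be for the hypothesis $\rank Q\le k$ to be rejected reliably:
\[
\begin{array}{c|ccccc}
k&1&2&3&4&\ge5\\ \hline
\text{order of the eigenvalue}&n^{-2}&n^{-1}&n^{-2/3}&(n\log n)^{-1/2}&n^{-1/2}
\end{array}
\]
Each entry is both a lower and an upper bound. Thus the rate $n^{-1/2}$ can be beaten in this problem exactly when $k\le4$. In \S\ref{sec:var} we show that the optimal worst-case coverage error of VaR has order $n^{-1/2}$. We also construct a portfolio with two binary options for which, at correlations close to one, the estimators recommended in \cite{MDR} give errors of order at least $n^{-1/4}$ ($t$-like) and $n^{-1/4}(\log n)^{-1/2}$ (stable-like).

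\medskip

Our notation is as follows. Products, quotients and absolute values of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. We write $dt/t$ for $\prod_i dt_i/|t_i|$; integrals are over $]0,\infty[^d$ unless they concern a density on $\R^d$. The principal submatrix of $Q$ indexed by $J$ is $Q_J$, with $\det Q_\emptyset=1$, and $\lambda_1(Q)\ge\dots\ge\lambda_d(Q)$ are the eigenvalues. The Hellinger distance is given by $h(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. It bounds $|P(A)-P'(A)|$ and $|\sqrt{P(A)}-\sqrt{P'(A)}|$ for every event $A$, does not increase under Markov kernels, and satisfies $h(P^n,P'^n)^2\le n\,h(P,P')^2$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the dimension and on the family of mixing laws. They do not depend on correlation matrices unless we say so.

\section{Multivariate stable-like and $t$-like risk factors}\label{sec:model}

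\subsection{Description of the model}
Let $d\ge2$, and let $Q$ be a $d\times d$ positive semidefinite matrix with unit diagonal. Let $X=SG$, where $G\sim N(0,Q)$, $S_1,\dots,S_d$ are independent of each other and of $G$, and
\[
S_i=\sigma_iA_i^{1/2},\quad \E e^{-sA_i}=e^{-s^{\alpha_i/2}},
\qquad\text{or}\qquad
S_i=\sigma_i(V_i/\nu_i)^{-1/2},\quad V_i\sim\chi^2(\nu_i).
\]
The first choice gives the stable-like model and the second the $t$-like model. The choice is fixed, but may vary with $i$. The scales $\sigma_i>0$ and the indices $\alpha_i\in\,]0,2[$ or $\nu_i>0$ form a vector $\theta$, which ranges over a product $\Theta$ of compact intervals (possibly a point). We denote the law of $X$ by $P_{\theta,Q}$. When the mixing laws are fixed, we write $h(Q,Q')$ for the Hellinger distance.

\subsection{Comparing two correlation matrices}
For $t\in\,]0,\infty[^d$ set $T=\diag(t)$, $B=T^{-1}QT^{-1}$, and
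\[
M(t)=(I+B)^{-1}=T(Q+T^2)^{-1}T,\qquad \mu(t)=\sqrt{\det M(t)}.
\]
Primes will denote the corresponding objects for a second matrix $Q'$. With $\Delta(x,y)=|x-y|/(x+y)$, define
\begin{equation}\label{eq:delta}
\begin{gathered}
r(t)=\Delta\big(\mu(t),\mu'(t)\big)+\|M(t)-M'(t)\|\le2,\\
\delta(Q,Q')^2=\E\,r(|G|)^2+\E\,r(|G'|)^2 .
\end{gathered}
\end{equation}
The aim of this section is to prove that $h\asymp\delta$.

Put $\Sigma(t)=I-M(t)$ and $w(t)=\prod_i\Sigma_{ii}(t)\in\,]0,1[$. Writing $G=Q^{1/2}Z$ with $Z$ standard normal and combining the exponents, one finds
\begin{equation}\label{eq:tilt}
\E\big[f(G/t)\,e^{-\|G/t\|^2/2}\big]=\mu(t)\,\E f(\xi),\qquad \xi\sim N(0,\Sigma(t)).
\end{equation}
So $\mu(t)$ is a smoothed probability that $|G_i|\le t_i$ for all $i$, and $\Sigma(t)$ describes the law of $G/t$ on that event. In particular $\mu$ increases in each $t_i$.

Two facts about centered Gaussian vectors, possibly degenerate, will be used repeatedly. By the union bound, any $d+1$ standard normal variables all have modulus in $[c,C]$ with probability at least $1/2$, whatever their joint law. Together with H\"older's inequality this gives, for fixed $a_i\ge0$,
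\begin{equation}\label{eq:mom}
\E\prod_i|\xi_i|^{a_i}\asymp\prod_i\Sigma_{ii}^{a_i/2}.
\end{equation}
Moreover, if $\xi_s\sim N(0,(1-s)\Sigma+s\Sigma')$ and $f\in C^2_b(\R^d)$, then Price's formula \cite{Price} states that
\begin{equation}\label{eq:price}
\frac{d}{ds}\E f(\xi_s)=\frac12\sum_{i,j}(\Sigma'-\Sigma)_{ij}\,\E\,\partial_i\partial_jf(\xi_s).
\end{equation}

We begin by showing that $\mu$, $w$ and $r$ vary at most polynomially with $t$. Let $\Lambda(u)=\max_i\max(|u_i|,1/|u_i|)$ and $m=4d+10$.

\begin{lemma}\label{lem:scale}
If $F$ is any of $\mu$, $w$, $r$, then $F(tu)\le C\Lambda(u)^mF(t)$ for all $t,u\in\,]0,\infty[^d$.
\end{lemma}
\begin{proof}
Write $U=\diag(u)$, $\Lambda=\Lambda(u)$, $M=M(t)$. We have $M(tu)=U(U^2+B)^{-1}U$ and $\Lambda^{-2}(I+B)\le U^2+B\le\Lambda^2(I+B)$. Hence
\[
\mu(tu)=\mu(t)\,g(M)^{-1/2}\det U,\qquad
g(M):=\det\big(I+(U^2-I)M\big)\in[\Lambda^{-2d},\Lambda^{2d}],
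\]
which settles $\mu$. The identity $T\Sigma T=Q^{1/2}(I+Q^{1/2}T^{-2}Q^{1/2})^{-1}Q^{1/2}$ gives $\Sigma_{ii}(tu)\le\Lambda^4\Sigma_{ii}(t)$, which settles $w$.

Since $\Delta(x,y)=\tanh(\frac12|\log(x/y)|)$ and $\tanh$ is subadditive on $[0,\infty[$,
\[
\Delta(\mu(tu),\mu'(tu))\le\Delta(\mu(t),\mu'(t))+\Delta(g(M),g(M'))\le C\Lambda^{4d}r(t).
\]
Finally, $B'-B=(I+B)(M-M')(I+B')$ yields
\[
M(tu)-M'(tu)=UK(M-M')K'^{\top}U,
\]
where $K=(U^2+B)^{-1}(I+B)=I+(U^2+B)^{-1}(I-U^2)$ has norm at most $2\Lambda^4$.
\end{proof}

For an integer $N\ge1$ let $W_N(x)=\prod_ix_i^{2N}$ and $\chi_N(x)=W_N(x)e^{-\|x\|^2/2}$. By \eqref{eq:tilt} and \eqref{eq:mom},
\begin{equation}\label{eq:chi}
\E\chi_N(G/t)\asymp\mu(t)\,w(t)^N .
\end{equation}

\begin{lemma}\label{lem:forms}
There is $c_0=c_0(d)>0$ such that, for every fixed integer $N>m$,
\[
\E\,r(|G|)^2\asymp\int\mu\,w^Nr^2\,\frac{dt}t\asymp\int_{\{w\ge c_0\}}\mu\,r^2\,\frac{dt}t .
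\]
\end{lemma}
\begin{proof}
By \eqref{eq:chi} and the substitution $t=|G|/u$, the middle term is comparable to $\E\int\chi_N(u)\,r(|G|/u)^2\,du/u$. As $\int\chi_N\Lambda^{2m}\,du/u<\infty$, Lemma \ref{lem:scale} gives the first equivalence.

It remains to bound the middle term by the last one for $N=m+1$, the converse being trivial. Fix $t$ and let $z_i=\Sigma_{ii}(t)^{1/2}<1$. The variables $\xi_i/z_i$ are standard normal, so
\[
\E\chi_N(G/(tz))=\mu(t)\,\E\big[\chi_N(\xi/z)e^{\|\xi\|^2/2}\big]\ge c\mu(t)\ge c\mu(tz).
\]
By \eqref{eq:chi}, $w(tz)\ge c$ and $\mu(tz)\ge c\mu(t)$. By Lemma \ref{lem:scale}, every $s\in tz\cdot[1,2]^d$ then satisfies $w(s)\ge c_0$ and $\mu(s)\ge c\mu(t)$, for a suitable $c_0$. Also $\Lambda(s/t)\le2w(t)^{-1/2}$, whence $r(t)^2\le Cw(t)^{-m}r(s)^2$. Averaging over these $s$ gives
\[
\mu(t)w(t)^{m+1}r(t)^2\le C\int_{\{w\ge c_0\}}\Lambda(s/t)^{-2}\mu(s)r(s)^2\,\frac{ds}s .
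\]
Integrate in $t$, using $\int\Lambda^{-2}\,du/u<\infty$.
\end{proof}

\subsection{Mixing variables of gamma type}
We say that $S_i$ is of \emph{gamma type} if $1/S_i$ has density $c_iv^{a_i}e^{-v^{b_i}}$ with respect to $dv/v$, for some $a_i,b_i>0$. Throughout this subsection all $S_i$ are of this kind, with fixed $a_i,b_i$. The vector $1/X$ then has the following density on $\R^d$ with respect to $dy/y$:
\[
p_Q(y)=\E\,\kappa(yG),\qquad \kappa(v)=\prod_ic_i\,(v_i)_+^{a_i}\,e^{-|v_i|^{b_i}} .
\]

\begin{lemma}\label{lem:upper}
For mixing variables of gamma type, $h(Q,Q')\le C\delta(Q,Q')$.
\end{lemma}
\begin{proof}
Let $N=m+3$, $W=W_N$ and $F_\Sigma(y)=\E[W(\xi)\kappa(y\xi)]$. Since $\int\chi_N(G/t)\,dt/t$ is a.s.\ equal to a constant, \eqref{eq:tilt} gives $p_Q(y)=c\int\mu(t)F_{\Sigma(t)}(ty)\,dt/t$. By the Cauchy--Schwarz inequality,
\[
h(Q,Q')^2\le C\int\big\|\sqrt{\mu F_\Sigma}-\sqrt{\mu'F_{\Sigma'}}\big\|_2^2\,\frac{dt}t ,
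\]
where $\|\cdot\|_2$ is the norm of $L^2(\R^d,dy/y)$. By Lemma \ref{lem:forms} it suffices to bound the integrand by
\begin{equation}\label{eq:goal}
C\big(\mu w^{N-2}+\mu'w'^{N-2}\big)r^2 .
\end{equation}
Note that $\|\sqrt{F_\Sigma}\|_2^2=\E W(\xi)\asymp w^N$. The bound is therefore immediate if $r\ge\bar w:=\max(w,w')$.

Assume $r<\bar w$ and, by symmetry, $\mu\ge\mu'$. Along the segment from $\Sigma$ to $\Sigma'$, the product of the diagonal entries is at most $w+dr\le C\bar w$. Denote by $F_s$ the function $F$ along this segment. With $\psi(v)=(1+\sum_i|v_i|^{b_i})^2$, the derivatives in $x$ satisfy
\[
\big|\partial_i\partial_j\big(W(x)\kappa(yx)\big)\big|\le C\,W(x)\,\kappa(yx)\,\psi(yx)/|x_ix_j| .
\]
Apply \eqref{eq:price} and Cauchy--Schwarz, and then integrate in $y$ using $\int\kappa\psi^2\,dv/v<\infty$. For every $\varepsilon>0$ we obtain
\[
\int\frac{(\partial_sF_s)^2}{F_s+\varepsilon}\,\frac{dy}y
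\le Cr^2\sum_{i,j}\E\frac{W(\xi_s)}{\xi_{s,i}^2\xi_{s,j}^2}\le Cr^2\bar w^{N-2}.
\]
Integrating in $s$ and letting $\varepsilon\to0$ gives $\|\sqrt{F_\Sigma}-\sqrt{F_{\Sigma'}}\|_2^2\le Cr^2\bar w^{N-2}$. The integrand is thus at most
\[
C(\sqrt\mu-\sqrt{\mu'})^2w^N+C\mu'r^2\bar w^{N-2}.
\]
This is bounded by \eqref{eq:goal}, because $(\sqrt\mu-\sqrt{\mu'})^2\le2\mu r^2$ and $\mu'\le\mu$.
\end{proof}

For the converse we recover $r(t)$ from the values of the two densities at finitely many points.

\begin{lemma}\label{lem:lower}
For mixing variables of gamma type, $\delta(Q,Q')\le Ch(Q,Q')$.
\end{lemma}
\begin{proof}
We shall find a finite set $\mathcal U\subset(\R\setminus\{0\})^d$, containing $\{-1,1\}^d$ and independent of $t,Q,Q'$, such that
\begin{equation}\label{eq:point}
\mu(t)r(t)^2\le C\sum_{u\in\mathcal U}\Big(\sqrt{p_Q(u/t)}-\sqrt{p_{Q'}(u/t)}\Big)^2
\qquad\text{whenever }w(t)\ge c_0 .
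\end{equation}
Each summand has integral at most $h^2$ with respect to $dt/t$. The claim then follows from Lemma \ref{lem:forms} and symmetry in $Q,Q'$.

Fix $t$ with $w(t)\ge c_0$, and set
\[
\varrho=\mu'/\mu,\qquad \kappa_u(x)=\kappa(ux),\qquad
\gamma_\Sigma(f)=\E\big[f(\xi)e^{\|\xi\|^2/2}\big],\qquad \ell=\gamma_\Sigma-\varrho\gamma_{\Sigma'} .
\]
By \eqref{eq:tilt}, $\mu\gamma_\Sigma$ is the law of $G/t$. Hence $p_Q(u/t)=\mu\gamma_\Sigma(\kappa_u)$ and $p_{Q'}(u/t)=\mu\varrho\gamma_{\Sigma'}(\kappa_u)$.

\emph{Step 1: growth of $\gamma_\Sigma$.} Fix an integer $a\ge\max_ia_i$, and let $l=4ad+(a+1)m+3$. For $R\ge1$, Lemma \ref{lem:scale} and \eqref{eq:chi} give
\begin{align*}
\gamma_\Sigma(\|x\|\le R)&\le C\mu(Rt)/\mu(t)\le CR^m,\\
\gamma_\Sigma(\Lambda\le R)&\le CR^{4ad}\,\E\chi_a(G/(Rt))/\mu(t)\le CR^{l-3}w^a .
\end{align*}
Consequently
\begin{equation}\label{eq:growth}
\gamma_\Sigma(\kappa_u)\le C_u,\qquad \gamma_\Sigma(\Lambda^{2-l})\le C\prod_i\Sigma_{ii}^a .
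\end{equation}
We did not use $w\ge c_0$ here. So \eqref{eq:growth} holds for every matrix $0\le\Sigma<I$ with positive diagonal, since each such matrix arises from some $Q$ and $t$: take $B=\Sigma(I-\Sigma)^{-1}$ and $t_i=B_{ii}^{-1/2}$.

The argument for \eqref{eq:mom} also gives $\sum_{u\in\{-1,1\}^d}\gamma_{\Sigma'}(\kappa_u)\ge cw'^a$. If $\varrho w'^a$ exceeds a sufficiently large constant $C_1$, the sum in \eqref{eq:point} is therefore at least $\mu$, and \eqref{eq:point} holds. From now on assume $\varrho w'^a\le C_1$.

\emph{Step 2: an upper bound for $\ell$.} For $f\in C^2(\R^d)$ let $\|f\|_*=\max_{|j|\le2}\sup\Lambda^l|\partial^jf|$, the supremum being taken off the coordinate hyperplanes. We claim that, when this norm is finite,
\begin{equation}\label{eq:ellup}
|\ell(f)|\le C_2\,r\,\|f\|_* .
\end{equation}
If $\varrho>2$, then $r\ge1/3$, and the claim follows from \eqref{eq:growth} and $\varrho w'^a\le C_1$. If $\varrho\le2$, then $|1-\varrho|\le3r$, so it is enough to bound $\gamma_\Sigma(f)-\gamma_{\Sigma'}(f)$. The derivatives of order at most two of $fe^{\|x\|^2/2}$ are bounded by $C\|f\|_*\Lambda^{2-l}e^{\|x\|^2/2}$. By \eqref{eq:growth}, this bound has expectation at most $C\|f\|_*$ along the segment from $\Sigma$ to $\Sigma'$. Formula \eqref{eq:price}, with a smooth cutoff at infinity and dominated convergence, now gives \eqref{eq:ellup}.

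\emph{Step 3: a lower bound for $\ell$.} Let $\mathcal F$ be the finite set of functions $x^je^{-\|x\|^2/2}$ with $2l-1\le j_i\le2l+2$ for all $i$. For these functions $\ell(f)=\E\xi^j-\varrho\,\E\xi'^j$. We claim that
\begin{equation}\label{eq:elllow}
r\le C_3\eta,\qquad \eta:=\max_{f\in\mathcal F}|\ell(f)| .
\end{equation}
Let $W=W_l$, $\Phi_{ij}=\E[\xi_i\xi_jW(\xi)]$ and $\Psi_{ij}=\E[\partial_i(x_jW)(\xi)]$. Gaussian integration by parts gives $\Phi=\Sigma\Psi$ and $\Psi=\E[W]\,I+\E[\nabla^2W]\,\Sigma$. With $Z\sim N(0,I)$, it also gives
\[
\det\Psi=\det\big(\E[W]\,I+\Sigma^{1/2}\,\E[\nabla^2W]\,\Sigma^{1/2}\big)
=\det\E\big[W(\Sigma^{1/2}Z)ZZ^\top\big].
\]
For a unit vector $y$, the union bound shows that $\E[W(\Sigma^{1/2}Z)\langle y,Z\rangle^2]\ge cw^l\ge c$. Hence $\det\Psi\ge c$, and since $\|\Psi\|\le C$ we get $\|\Psi^{-1}\|\le C$. The identity
\[
(\Sigma-\Sigma')\Psi=(\Phi-\varrho\Phi')-\Sigma'(\Psi-\varrho\Psi')
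\]
then yields $\|\Sigma-\Sigma'\|\le C\eta$. Next, $\E W(\xi)$ is a polynomial in $\Sigma$, so
\[
c|1-\varrho|\le|1-\varrho|\,\E W(\xi)\le\eta+\varrho\,|\E W(\xi)-\E W(\xi')|\le C(1+\varrho)\eta .
\]
This proves \eqref{eq:elllow}.

\emph{Step 4: approximation.} We show that each $f\in\mathcal F$ is a $\|\cdot\|_*$-limit of linear combinations of the $\kappa_u$. We have $|\partial^jf|\le C\Lambda^{|j|+1-2l}$ for $|j|\le2$. Cutting $f$ off smoothly between $\Lambda=R$ and $\Lambda=2R$ thus changes it by $O(R^{3-l})$ in norm. So it is enough to approximate a smooth function $f$ with compact support in one open orthant, say the positive one.

Put $z_i=e^{-x_i^{b_i}}$ and fix an integer $N$ with $N\min_ib_i\ge l+2$. The linear map
\[
g\longmapsto\kappa(x)\,g(z)\prod_i(1-z_i)^N ,
\]
with the image extended by zero outside the orthant, is bounded from $C^2([0,1]^d)$ to $\|\cdot\|_*$, and its range contains $f$. Polynomials are dense in $C^2([0,1]^d)$, and $\kappa(x)z^j$ is a multiple of $\kappa_u(x)$ with $u_i=(1+j_i)^{1/b_i}$. This proves the assertion.

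Now approximate each $f\in\mathcal F$ within $1/(2C_2C_3)$, and put in $\mathcal U$ all the points $u$ that are used. By \eqref{eq:ellup} and \eqref{eq:elllow}, $r\le C\max_{u\in\mathcal U}|\ell(\kappa_u)|+r/2$. Thus for some $u\in\mathcal U$ the numbers $\gamma_\Sigma(\kappa_u)$ and $\varrho\gamma_{\Sigma'}(\kappa_u)$ differ by at least $cr$. The first is at most $C$ and $r\le2$, so their square roots also differ by at least $cr$. This is \eqref{eq:point}.
\end{proof}

\subsection{Extension to the full model}
Multiplying the coordinates of $X$ by further independent positive variables is a Markov kernel, so it cannot increase $h$. This allows us to pass to stable mixing variables without using their densities.

\begin{prop}\label{prop:main}
For all $\theta,\theta'\in\Theta$ and all correlation matrices $Q,Q'$, singular or not,
\[
h(P_{\theta,Q},P_{\theta',Q'})\asymp\|\theta-\theta'\|+\delta(Q,Q'),
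\]
where $\delta$ is defined in \eqref{eq:delta}.
\end{prop}
\begin{proof}
By Lemma \ref{lem:mix}(i) in the Appendix, $h(P_{\theta,Q},P_{\theta,Q'})$ lies between the corresponding distances in two models of gamma type that do not depend on $\theta$. By Lemmas \ref{lem:upper} and \ref{lem:lower} it is comparable to $\delta(Q,Q')$. Lemma \ref{lem:mix}(ii) and the triangle inequality complete the proof.
\end{proof}

Two further estimates of $r$ will be useful. Let
\begin{equation}\label{eq:D}
D_Q(t)=\det(Q+T^2)=\sum_J\det Q_J\prod_{i\notin J}t_i^2,\qquad \Pi_Q=(D_Q,\,D_QM).
\end{equation}
The components of $\Pi_Q$ are polynomials in $t$ of degree at most $2d$. Since $\mu=D_Q^{-1/2}\prod_it_i$, we have $\Delta(\mu,\mu')\asymp\Delta(D_Q,D_{Q'})$. Assuming by symmetry $D_Q\ge D_{Q'}$ and writing $D_QM-D_{Q'}M'=D_Q(M-M')+(D_Q-D_{Q'})M'$, we get
\begin{equation}\label{eq:poly}
r(t)\asymp\frac{\|\Pi_Q(t)-\Pi_{Q'}(t)\|}{D_Q(t)+D_{Q'}(t)} .
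\end{equation}
Secondly,
\begin{equation}\label{eq:crude}
r(t)\le C\,\|Q-Q'\|/\lambda_d(Q+T^2).
\end{equation}
Indeed, let $x$ be the quotient on the right. If $x\le1/2$ then $M/(1+x)\le M'\le M/(1-x)$, and otherwise $r\le2\le4x$.

\section{Estimation}
From now on we observe $n$ independent copies of $X$.

\subsection{Orthant probabilities}
For $J\ne\emptyset$ let $o_J(Q)$ be the smallest of the $2^{|J|}$ orthant probabilities of $(G_i)_{i\in J}$. Since $X$ and $G$ have the same signs,
\begin{equation}\label{eq:olip}
\big|\sqrt{o_J(Q)}-\sqrt{o_J(Q')}\big|\le h(P_{\theta,Q},P_{\theta',Q'}).
\end{equation}
Let $\tau_{J,i}^2$ be the conditional variance of $G_i$ given $(G_j)_{j\in J\setminus i}$. It equals $\det Q_J/\det Q_{J\setminus i}$ when the denominator is positive. Both $o_J$ and $\tau_{J,i}$ decrease as $J$ grows.

\begin{lemma}\label{lem:orth}
If $Q_J$ is singular, then $o_J(Q)=0$. Otherwise, for any $j\in J$,
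\[
o_J(Q)\asymp\frac{\prod_{i\in J}\tau_{J,i}}{\sqrt{\det Q_J}}=\frac{\prod_{i\in J\setminus j}\tau_{J,i}}{\sqrt{\det Q_{J\setminus j}}} .
\]
\end{lemma}
\begin{proof}
In the singular case, an orthant whose signs agree with those of a null vector has probability zero. Otherwise, the matrix with entries $\tau_{J,i}\tau_{J,j}(Q_J^{-1})_{ij}$ has unit diagonal, so it is the Gram matrix of unit vectors $y_i\in\R^J$. The orthant with signs $\varepsilon_i$ has probability equal to the displayed quotient times
\[
(2\pi)^{-|J|/2}\int_{[0,\infty[^J}\exp\Big(-\tfrac12\Big\|\sum_i\varepsilon_ix_iy_i\Big\|^2\Big)dx .
\]
This is always at least $c$. A random choice provides a unit vector $z$ with $|\langle z,y_i\rangle|\ge c$ for all $i$. If $\varepsilon_i$ is the sign of $\langle z,y_i\rangle$, the norm in the exponent is at least $c\sum_ix_i$, and the integral is at most $C$.
\end{proof}

\subsection{The law of the risk factors}\label{sec:law}
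A metric space is \emph{doubling} with constant $n_0$ if every ball can be covered by $n_0$ balls of half its radius. We use the following form of a theorem of Le Cam \cite{LC} and Birg\'e \cite{Bi}: if a family $\mathcal P$ of laws is doubling for $h$ with constant $n_0$, there is a $\mathcal P$-valued estimator $\hat P_n$ with $\sup_{P\in\mathcal P}\E\,h(\hat P_n,P)^2\le C\log(2n_0)/n$, where $C$ is universal.

\begin{prop}\label{prop:est}
The family $\{P_{\theta,Q}\}$, with $\theta\in\Theta$ and $Q$ an arbitrary correlation matrix, is doubling for $h$. Hence there is an estimator $\hat P_n$ in this family such that
\[
\sup_{\theta,Q}\E\,h(\hat P_n,P_{\theta,Q})^2\le C/n .
\]
\end{prop}
\begin{proof}
The doubling property is preserved by products and by bi-Lipschitz changes of metric. By Proposition \ref{prop:main} we may therefore fix $\theta$. It suffices to bound the size of a finite set $\mathcal S$ of correlation matrices whose pairwise distances lie in $[\varepsilon/2,2\varepsilon]$. We may assume $\varepsilon^2\le8$, since $h^2\le2$. Let $\eta\in\,]0,1/16[$, to be chosen at the end. Constants denoted by $C$ or implicit in $\asymp$ do not depend on $\eta$.

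Call $J$ \emph{heavy} for $Q$ if $J=\emptyset$ or $o_J(Q)>\eta\varepsilon^2$, and \emph{light} otherwise. Singletons are heavy, as are subsets of heavy sets. By \eqref{eq:olip}, if $J$ is heavy for two elements of $\mathcal S$, their values of $o_J$ have ratio at most $(1+2/\sqrt\eta)^2$. We can thus split $\mathcal S$ into classes, whose number is bounded in terms of $d$ and $\eta$, so that within a class the heavy sets are the same and each heavy $o_J$ varies by a factor at most 2.

Fix a class. For heavy $J$ with $|J|\ge2$, Lemma \ref{lem:orth} reads
\[
o_J(Q)^2\asymp(\det Q_J)^{|J|-1}\Big/\prod_{i\in J}\det Q_{J\setminus i}.
\]
Induction on $|J|$ gives, for $Q,Q'$ in the class,
\begin{equation}\label{eq:minors}
\det Q_J\asymp\det Q'_J\qquad\text{for all heavy }J .
\end{equation}

We next discard the values of $t$ at which light sets matter. For each minimal light set $K$ let
\[
\mathcal B_K=\{t:\ t_i\le\max_Q\tau_{K,i}(Q)\text{ for all }i\in K\},
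\]
the maximum being over the class, and let $\mathcal B$ be the union of these sets. Let $Q^*$ maximize $\det Q_K$ in the class. By \eqref{eq:minors}, $\tau_{K,i}(Q)\le C\tau_{K,i}(Q^*)$. If $Q_K^*$ is singular, $\mathcal B_K$ is empty. Otherwise fix $j\in K$. Bounding the density of $(G_i)_{i\in K\setminus j}$ by its maximum, we get for every $Q$ in the class
\[
\P(|G|\in\mathcal B_K)\le C\,\frac{\prod_{i\in K\setminus j}\tau_{K,i}(Q^*)}{\sqrt{\det Q^*_{K\setminus j}}}\le C\,o_K(Q^*)\le C\eta\varepsilon^2 .
\]

Suppose that a largest term of the sum in \eqref{eq:D} belongs to a light set $J$, and let $K\subset J$ be minimal light. Comparison with the term of $J\setminus i$ gives $t_i\le\tau_{J,i}\le\tau_{K,i}$ for $i\in K$, so $t\in\mathcal B$. Outside $\mathcal B$ the largest term is thus heavy for every member of the class, and \eqref{eq:minors} gives $D_Q(t)\asymp D_{Q'}(t)$. Define
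\[
\|\Pi\|_Q^2=\E\Big[1_{\{|G|\notin\mathcal B\}}\frac{\|\Pi(|G|)\|^2}{D_Q(|G|)^2}\Big],\qquad G\sim N(0,Q).
\]
By Proposition \ref{prop:main} and \eqref{eq:poly}, any $Q,Q'$ in the class satisfy $\|\Pi_Q-\Pi_{Q'}\|_Q\le C\varepsilon$ and
\begin{equation}\label{eq:semi}
h(Q,Q')^2\le C\big(\|\Pi_Q-\Pi_{Q'}\|_Q^2+\|\Pi_Q-\Pi_{Q'}\|_{Q'}^2+\eta\varepsilon^2\big).
\end{equation}

Let $\mathcal V$ be the convex hull of all differences $\Pi_Q-\Pi_{Q'}$ within the class. It is symmetric, and its span has dimension at most some $d_0=d_0(d)$. By the triangle inequality, each seminorm $\|\cdot\|_Q$ is at most $C\varepsilon$ on $\mathcal V$. The sets $\Pi_Q+\frac\eta2\mathcal V$ lie in one translate of $(1+\frac\eta2)\mathcal V$. If the class has more than $(1+2/\eta)^{d_0}$ elements, a comparison of volumes shows that two of these sets meet. Then $\Pi_Q-\Pi_{Q'}\in\eta\mathcal V$ for some $Q\ne Q'$, and \eqref{eq:semi} gives $\varepsilon^2/4\le C\eta\varepsilon^2$. This is false for a sufficiently small constant $\eta$, so $|\mathcal S|$ is bounded.
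\end{proof}

\subsection{The rank of the correlation matrix}\label{sec:rank}
For $0<\lambda\le1/2$ define
\[
\omega_k(\lambda)=\begin{cases}\lambda^{k/2},&k=1,2,3,\\ \lambda^2\log(1/\lambda),&k=4,\\ \lambda^2,&k\ge5.\end{cases}
\]
The \emph{Kruskal rank} of a correlation matrix is the largest $k$ for which all its $k\times k$ principal submatrices are nonsingular.

\begin{prop}\label{prop:rank}
Let $1\le k<d$ and $0<\lambda\le1/2$.
\begin{itemize}
\item[(i)] If $\rank Q\le k$ and $\lambda_{k+1}(Q')\ge\lambda$, then $h(P_{\theta,Q},P_{\theta',Q'})^2\ge c\,\omega_k(\lambda)$ for all $\theta,\theta'\in\Theta$.
\item[(ii)] If $Q$ has Kruskal rank $k$ and $Q_\lambda=(1-\lambda)Q+\lambda I$, then $h(Q,Q_\lambda)^2\asymp\omega_k(\lambda)$, with an upper constant depending on $Q$.
\item[(iii)] The least $n$ for which some test of $\rank Q\le k$ against $\lambda_{k+1}(Q)\ge\lambda$ has both error probabilities at most $1/3$, uniformly over the hypotheses and over $\theta\in\Theta$, is of order $1/\omega_k(\lambda)$.
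\end{itemize}
\end{prop}
\begin{proof}
\emph{Lower bounds on $h$.} We first show that $h^2\ge c\,\omega_k(\lambda)$ whenever some $J$ with $|J|=k+1$ has $Q_J$ singular and $Q'_J\ge\lambda I$. Passing to the marginal on $J$, we may take $d=k+1$.

All conditional variances under $Q'$ are at least $\lambda$. By \eqref{eq:olip} and Lemma \ref{lem:orth}, $h^2\ge o_J(Q')\ge c\lambda^{k/2}$, which covers $k\le3$. Sheppard's formula \cite{Sh}, $\P(X_iX_j<0)=\pi^{-1}\arccos Q_{ij}$, gives $h\ge c\|Q-Q'\|\ge c\lambda$, which covers $k\ge5$.

Let $k=4$ and $\lambda_i=\lambda_i(Q')$. The polynomial $x\mapsto(D_{Q'}-D_Q)(xt)$ has degree at most 10 and equals $\det Q'$ at $x=0$. By equivalence of norms on polynomials, \eqref{eq:poly} and Lemma \ref{lem:scale},
\[
\det Q'\le C\max_{1\le x\le2}|D_{Q'}-D_Q|(xt)\le Cr(t)\big(D_Q(t)+D_{Q'}(t)\big).
\]
If $D_Q(t)\ge2D_{Q'}(t)$, then $r(t)\ge c$. So in all cases
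\[
r(t)\ge c\,\frac{\det Q'}{D_{Q'}(t)}\ge c\prod_{i=1}^5\frac{\lambda_i}{\lambda_i+\|t\|^2}.
\]
Write $\|G'\|^2=\|Y\|^2+\lambda_5Z^2$, with $Y\sim N(0,\diag(\lambda_1,\dots,\lambda_4))$ and $Z\sim N(0,1)$ independent. If $\|Y\|^2\le\lambda_4$ and $|Z|\le1$, then $r(|G'|)\ge c\lambda/(\lambda+\|Y\|^2)$. The density of $Y$ on that ball is at least $c\lambda_4^{-1/2}$. By Proposition \ref{prop:main},
\[
h^2\ge\frac{c}{\sqrt{\lambda_4}}\int_0^{\sqrt{\lambda_4}}\frac{\lambda^2x^3\,dx}{(\lambda+x^2)^2}
\ge\frac{c\lambda^2}{\sqrt{\lambda_4}}\Big(1+\log\frac{\lambda_4}\lambda\Big)\ge c\lambda^2\log\frac1\lambda ,
\]
where we used $\lambda\le\lambda_4\le5$ and $\lambda_4^{-1/2}\ge c(1+\log^+(1/\lambda_4))$.

The lower bound in (ii) follows at once. For (i), note that $Q'\ge\lambda OO^\top$ for a $d\times(k+1)$ matrix $O$ with orthonormal columns. By the Cauchy--Binet formula, some $J$ of size $k+1$ has $\det(OO^\top)_J\ge2^{-d}$. Since $(OO^\top)_J\le I$, we get $Q'_J\ge2^{-d}\lambda I$, while $Q_J$ is singular.

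\emph{Upper bound in (ii).} Let $J$ index the $k$ smallest coordinates of $t$, and put $s(t)=\min(1,\max_{i\in J}t_i)$. Then $Q+T^2\ge s^2(Q+\diag(1_{J^c}))$, and the last matrix is positive definite because $Q_J$ is. By \eqref{eq:crude}, $r\le C_Q\min(1,\lambda/s^2)$. Under both $Q$ and $Q_\lambda$, all $k$-dimensional marginals of $G$ have densities bounded by $C_Q$. Hence $\P(s(|G|)\le x)\le C_Qx^k$ for $x<1$, and
\[
\delta(Q,Q_\lambda)^2\le C_Q\lambda^2\Big(1+\int_{\sqrt\lambda}^1x^{k-5}\,dx\Big)\le C_Q\,\omega_k(\lambda).
\]

\emph{Proof of (iii).} Fix a Gram matrix $Q$ of $d$ unit vectors in $\R^k$, any $k$ of which are linearly independent. Then $Q$ belongs to the null hypothesis and $Q_\lambda$ to the alternative. A test as required forces $n\,h(Q,Q_\lambda)^2\ge1/9$, so $n\ge c/\omega_k(\lambda)$ by (ii). Conversely, choose the hypothesis closer in $h$ to the estimator $\hat P_n$ of Proposition \ref{prop:est}. By (i) and Markov's inequality, both error probabilities are at most $C/(n\,\omega_k(\lambda))$.
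\end{proof}

Solving $n\,\omega_k(\lambda)\asymp1$ gives the table in the Introduction.

\begin{rmk}
(i) For $k\le3$ a very simple test attains the optimal order: reject if some $k+1$ risk factors display all $2^{k+1}$ sign patterns in the sample. By Lemma \ref{lem:orth} it has no error of the first kind. Under the alternative, the proof above provides $k+1$ risk factors for which every pattern has probability at least $c\lambda^{k/2}$. The test needs no knowledge of the mixing laws.

(ii) For $k=4$ signs alone cannot give the logarithmic gain. Let $d=5$ and let $Q$ have Kruskal rank 4. Exactly two opposite orthants have probability zero under $Q$, and by Lemma \ref{lem:orth} they have probability $O(\lambda^2)$ under $Q_\lambda$. The other orthant probabilities are positive and change by $O(\lambda)$, since their derivatives in $Q_{ij}$ are at most $(2\pi)^{-1}(1-Q_{ij}^2)^{-1/2}$ in modulus \cite{Pl}. The squared Hellinger distance between the sign vectors is therefore $O(\lambda^2)$.
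\end{rmk}

\subsection{Two risk factors}
For $d=2$ and known $\theta$, the abstract estimator can be replaced by a classical one. Write $Q_{12}=q=\cos\phi$ with $\phi\in[0,\pi]$, so that $\P(X_1X_2<0)=\phi/\pi$. Let $N_n$ be the number of observations with $X_1X_2<0$, and let $\tilde q_n=\cos(\pi N_n/n)$.

\begin{prop}\label{prop:two}
For $d=2$, $h(q,q')$ is comparable to the Hellinger distance between the Bernoulli laws with parameters $\phi/\pi$ and $\phi'/\pi$. In particular $\sup_{q\in[-1,1]}\E\,h(\tilde q_n,q)^2\le C/n$.
\end{prop}
\begin{proof}
The Bernoulli distance is at most $h$. For the converse, assume $|q|\le|q'|$ and put $\lambda=1-|q|$. The smaller eigenvalue of $Q+\diag(1,0)$ is at least $1/3$, so $\lambda_2(Q+T^2)\ge c(\lambda+\min(1,t_1^2))$. If $\lambda>0$, Proposition \ref{prop:main} and \eqref{eq:crude} give
\[
h^2\le C(q-q')^2\,\E\big(\lambda+\min(1,G_1^2)\big)^{-2}\le C(q-q')^2\lambda^{-3/2}.
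\]
If $0\le q<q'$, then $\lambda\asymp\phi^2$ and $q'-q\le\phi(\phi-\phi')$, whence $h\le C(\sqrt\phi-\sqrt{\phi'})$. The case $q'<q\le0$ is symmetric. If the signs are opposite, then $\lambda\ge1/2$ or $|q-q'|\ge1$, and in both cases $h\le C|q-q'|\le C|\phi-\phi'|$. Each of these bounds is at most $C$ times the Bernoulli distance. Finally, the squared Bernoulli distance is bounded by the $\chi^2$ divergence, whose expectation for the empirical frequency is at most $1/n$.
\end{proof}

\section{Estimation of Value-at-Risk}\label{sec:var}
Let the loss $L$ of a portfolio be any measurable function of $X$. The \emph{coverage error} of a VaR forecast $v$ at level $\beta$ is the distance from $1-\beta$ to the interval $[\P(L>v),\P(L\ge v)]$. For a continuous loss it equals $|\P(L>v)-(1-\beta)|$, the discrepancy examined by the proportion-of-failures backtest in \cite{MDR}.

If $v$ is the $\beta$-quantile of $L$ under a fitted law $\hat P$, its coverage error is at most $h(\hat P,P_{\theta,Q})$. Proposition \ref{prop:est} thus has the following immediate consequence.

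\begin{prop}
For every $\theta\in\Theta$ and every $Q$, the coverage errors of the forecasts based on $\hat P_n$ are bounded, for all portfolios and all levels, by a single random variable with second moment at most $C/n$.
\end{prop}

By Proposition \ref{prop:two}, the same holds for the forecasts based on $\tilde q_n$ when $d=2$ and $\theta$ is known. We keep these two assumptions for the rest of the section, and show that the rate is optimal and that moment estimators do not attain it.

Let $p>0$ satisfy $\E S_i^{2p}<\infty$ for $i=1,2$. Put $x^{\langle p\rangle}=|x|^p\operatorname{sgn}x$ and $f_p(q)=\E(G_1G_2)^{\langle p\rangle}$. The Hermite expansion of $x^{\langle p\rangle}$ shows that $f_p$ is continuous and strictly increasing on $[-1,1]$. The moment estimator $\hat q_n$ of \cite{MDR} solves
\[
f_p(\hat q_n)=\bar Y_n,\qquad \bar Y_n:=\text{sample mean of }\frac{(X_1X_2)^{\langle p\rangle}}{\E S_1^p\,\E S_2^p}.
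\]
We take $\hat q_n$ to be the nearer endpoint of $[-1,1]$ if $\bar Y_n$ is outside the range of $f_p$. In \cite{MDR}, $p=1$ is used for the $t$-like model. For the stable-like model $p=1/2$ is suggested, and asymptotic normality is proved for $p<\min_i\alpha_i/4$.

Fix $\beta\in\,]1/2,1[$, let $v_0>0$ be the $\beta$-quantile of $-X_1$, and consider the loss
\begin{equation}\label{eq:L}
L=-X_1+3v_0\big(1_{\{X_1<0\}}-1_{\{X_2<0\}}\big).
\end{equation}
It combines a long linear position with a short and a long at-the-money cash-or-nothing put, both expiring at the VaR horizon. Its law is continuous. Constants may now also depend on $\beta$ and $p$.

\begin{prop}
For the loss \eqref{eq:L} and all sufficiently large $n$, the following hold.
\begin{itemize}
\item[(i)] Every forecast based on $n$ observations has, for some $q\in\,]0,1[$, coverage error at least $cn^{-1/2}$ with probability at least $1/4$.
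\item[(ii)] For $q=1$, and also for $q=1-n^{-3}$, the forecast based on $\hat q_n$ has coverage error at least $c\,\varepsilon_n$ with probability at least $c$, where
\[
\varepsilon_n=\begin{cases}n^{-1/(4p+2)},&p<1/2,\\ n^{-1/4}(\log n)^{-1/2},&p=1/2,\\ n^{-1/4},&p>1/2.\end{cases}
\]
\end{itemize}
\end{prop}
\begin{proof}
Write $G_1=R\sin U$ and $G_2=R\sin(U+\phi)$, where $R^2\sim\chi^2(2)$ and $U$ is an independent uniform angle. For $0<v<3v_0$ we have, a.s., $\{L>v\}=\{X_1<-v\}\cup\{X_1<0<X_2\}$. Therefore
\begin{equation}\label{eq:exc}
\P(L>v)=\P(X_1<-v)+g(v,\phi),\qquad g(v,\phi)=\frac1{2\pi}\int_0^\phi\P(S_1R\sin u\le v)\,du .
\end{equation}
For $v\ge v_0/2$ we have $c\le\partial_\phi g\le1/(2\pi)$.

(i) Fix a small $\phi_0>0$ and let $\phi_1=\phi_0+c_1n^{-1/2}$. By Proposition \ref{prop:two}, for small $c_1$ the two laws of the sample are at total variation distance at most $1/2$. If $v\in[v_0/2,2v_0]$, the two exceedance probabilities differ by at least $cn^{-1/2}$. If $v$ is outside this interval, \eqref{eq:exc} and monotonicity in $v$ show that both coverage errors exceed a constant, provided $\phi_0$ is small. So every $v$ has error at least $cn^{-1/2}$ under one of the two laws, and the claim follows.

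(ii) Let $q=1$ and $\hat q_n=\cos\hat\phi$. The summands of $\bar Y_n$ have mean $f_p(1)$ and finite positive variance. Hence $\hat\phi\to0$ in probability and, by the central limit theorem, $f_p(1)-f_p(\hat q_n)\ge n^{-1/2}$ with probability at least $c$. On the other hand, for small $\phi$,
\[
f_p(1)-f_p(\cos\phi)=\tfrac12\,\E R^{2p}\;\E\big(\sin(U+\phi)^{\langle p\rangle}-(\sin U)^{\langle p\rangle}\big)^2
\le C\phi^{2p+1}+C\phi^2\int_\phi^2u^{2p-2}\,du .
\]
The first term accounts for $U$ within $2\phi$ of a multiple of $\pi$, and the second comes from the mean value theorem elsewhere. It follows that $\hat\phi\ge c\,\varepsilon_n$ with probability at least $c$. For small $\hat\phi$ the forecast $v$ lies in $[v_0,2v_0]$, and by \eqref{eq:exc} its true exceedance probability is $1-\beta-g(v,\hat\phi)$. Its error is thus at least $c\hat\phi$.

Finally, $h(1,1-n^{-3})\le Cn^{-3/4}$ by Proposition \ref{prop:two}. Replacing $q=1$ by $q=1-n^{-3}$ changes the law of the sample by $o(1)$ in total variation, and each coverage error by $o(\varepsilon_n)$.
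\end{proof}

\section{Concluding remarks}
If all coordinates of $G$ share one mixing variable, as in the usual multivariate $t$ and sub-Gaussian stable laws, then $k+1$ observations decide whether $\rank Q\le k$. Independent mixing variables destroy the linear relations among the risk factors. What remains of them is seen most sharply when several components of $G$ are small together. For Kruskal rank $k$, the relevant $k+1$ components are all of size at most $x$ with probability of order $x^k$, and an eigenvalue $\lambda$ then has a relative effect $\lambda/x^2$. This is the origin of the integral $\int x^{k-5}\,dx$ in Proposition \ref{prop:rank}, and of the critical value $k=4$.

Our results concern independent, centered observations from a correctly specified model, and we have not tracked how the constants grow with $d$. The estimator of Proposition \ref{prop:est} is built from tests on a net and is not meant for routine use. An easily computed estimator with the same guarantee for $d\ge3$ remains to be found.

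\appendix
\section{The mixing variables}
For positive random variables write $S\preceq\tilde S$ if $\tilde S\eqd SY$ for some $Y>0$ independent of $S$. This relation is transitive and is unaffected by constant multiples.

\begin{lemma}\label{lem:mix}
(i) For each $i$ there are variables $S_i^-$, $S_i^+$ of gamma type such that $S_i^-\preceq S_i\preceq S_i^+$ for all $\theta\in\Theta$.

(ii) For all $\theta,\theta'\in\Theta$ and all $Q,Q'$,
\[
h(P_{\theta,Q},P_{\theta',Q})\le C\|\theta-\theta'\|,\qquad \|\theta-\theta'\|\le C\,h(P_{\theta,Q},P_{\theta',Q'}).
\]
\end{lemma}
\begin{proof}
We drop the subscript $i$ and label $A$ and $V$ by their indices.

(i) For $\nu'<\nu$, $V_{\nu'}$ is distributed as $V_\nu$ times an independent beta variable. For $\alpha'<\alpha$, Laplace transforms show that $A_{\alpha'}\eqd A_\alpha Y^{2/\alpha}$, with $Y$ an independent positive stable variable of index $\alpha'/\alpha$. So it suffices to treat the endpoints of the range of the index.

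The variable $(V/2)^{-1/2}$ is itself of gamma type, with $a=\nu$ and $b=2$. In the stable case let $\rho=\alpha/2$, let $E$ be standard exponential, and let $U$ be uniform on $]0,\pi[$, with $A,E,U$ independent. From $\P(E/A>x)=e^{-x^\rho}$ we get the well-known identity $A^{1/2}E^{-1/2}\eqd E^{-1/\alpha}$. Kanter's representation \cite{Ka} states that
\begin{equation}\label{eq:kanter}
A\eqd\frac{\sin(\rho U)}{(\sin U)^{1/\rho}}\Big(\frac{\sin((1-\rho)U)}{E}\Big)^{(1-\rho)/\rho}.
\end{equation}
Hence $E^{-(1-\rho)/(2\rho)}\preceq A^{1/2}\preceq E^{-1/\alpha}$, and negative powers of $E$ are of gamma type.

(ii) For the first inequality it suffices that the Fisher information of $S$ be bounded on $\Theta$. This is clear in the Student case. In the stable case we may reveal $U$ in \eqref{eq:kanter}, which can only increase Hellinger distances. Given $U$, the variable $\log S$ has a Gumbel law with scale $(1-\rho)/(2\rho)$. The gradient of its location in $(\sigma,\rho)$ is $O(1+|\log\sin U|)$, which is square integrable. This gives the required bound.

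For the second inequality we use the one-dimensional marginals, which do not depend on $Q$. A stable marginal has characteristic function $\exp(-(\sigma^2x^2/2)^{\alpha/2})$. Its values at $x=1,2$ determine $(\sigma,\alpha)$ in a Lipschitz way on $\Theta$, and they change by at most $2h$. For a Student marginal, the square root of the density is an injective $C^1$ function of $(\sigma,\nu)$ with values in $L^2$. Its derivative is injective, because the score for $\sigma$ is bounded and nonzero, while the score for $\nu$ is unbounded. It is therefore bi-Lipschitz on compact rectangles.
\end{proof}

\end{document}
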